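# Entropy Bandits with Mixed Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination algorithms for functional bandits estimate each of $K$ arms separately, so they pay $K$ times the cost of one estimate. We determine how far this can be improved for Shannon entropy on $S$ symbols. Suppose that the learner may recommend a mixture of $m$ arms, whose expected entropy must be within a fixed tolerance of the best arm's. For $K\le S^{0.99}$, we prove that the optimal budget is of order
$$\frac{S}{\log S}\,\max\Big\{1,\ \frac{K}{m\log(em)}\Big\}.$$
Thus the factor $K$ is necessary for a single arm and disappears for unrestricted mixtures. We also treat larger $K$, and we exhibit a class of ordinary best-arm problems on which Batch Elimination loses a factor of order $K$.

## 1 Introduction

In the functional bandit problem of Tran-Thanh and Yu (2014), a learner divides $T$ pulls among $K$ unknown distributions and then recommends the one that maximises a known functional. Their Batch Elimination algorithm estimates the functional on every arm and discards the weakest arms in rounds. One of their motivating functionals is Shannon entropy, which is expensive to estimate: on $S$ symbols, constant accuracy requires order $S/\log S$ samples. Their approach therefore needs order $KS/\log S$ pulls.

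For the expected reward, nothing is gained by recommending a mixture of arms. Entropy is concave, however, and a user who wants a diverse source of symbols may be content to draw from several sources at random. This raises a quantitative question. If the benchmark remains the best single arm, how much of the budget is saved by allowing a mixture of $m$ arms?

We answer this question with matching upper and lower bounds. Put $\Psi(y)=y/\log(2+y)$ and $\kappa=\min\{K,\,m\log(em)\}$. At fixed accuracy, the optimal budget is of order
$$K\log^2S+K\,\Psi(S/\kappa).$$
Mixing $m$ arms thus shrinks the effective alphabet by a factor $m\log m$, up to a limit of $K$. The only exception is the range $S/\log^4S<m<K$, where our bounds differ by at most a factor $\log\log S$.

Our contributions are as follows. Sections 3 and 4 give an algorithm that scores each observation against samples pooled from all arms, and analyse it. Section 5 proves the lower bounds for all adaptive policies. Section 6 returns to identifying a single arm. When the best arm is separated from the others in cross-entropy, our algorithm finds it among $S^{0.99}$ arms for the price of one entropy estimate, whereas Batch Elimination still pays for $K$ estimates.

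## 2 Related work

Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016) determined the cost of estimating one entropy. Weinberger and Yemini (2022) study entropy bandits with a separate confidence interval for each arm. Our case $m=1$ is a routine combination of optimal estimation with median elimination (Even-Dar et al., 2002), and serves as the baseline.

Mixtures of arms are studied by Berthet and Perchet (2017), Kock et al. (2020) and Tatlı et al. (2025), and for diversity scores by Rezaei et al. (2025) and Dibaei Nia and Farnia (2026). Their motivation is that a mixture can have a higher value than any arm. We study the saving in samples on a large alphabet.

The closest algorithm is EntGame (Tiapkin et al., 2023), which maximises entropy in a Markov decision process through the prediction game of Grünwald and Dawid (2004). We borrow this game, and we regard a bound of $K+S$, up to logarithms, for unrestricted mixtures as implicit in that approach. To our knowledge, the sharp sublinear rate, the dependence on $m$ and the corresponding lower bounds are new.

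We also use established techniques. Our estimator is a deconvolution kernel estimator (Stefanski and Carroll, 1990), in the spirit of the smoothing of Orlitsky et al. (2016). Our hard distributions use moment matching, as in the estimation papers above, and Poisson fingerprints (Valiant, 2011).

## 3 The Entropy Bandit Model

Each pull of arm $i\in[K]$ returns an independent symbol from an unknown distribution $F_i$ on $[S]$, and $K\ge2$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. Write
$$H(F)=-\sum_xF(x)\log F(x),\qquad H^*=\max_iH(F_i),\qquad F_w=\sum_iw_iF_i .$$
An *$m$-policy* makes at most $T$ adaptively chosen pulls and outputs a probability vector $w$ with at most $m$ nonzero entries. Its regret is
$$r(T)=H^*-\mathbb E\,H(F_w).$$
For $m=1$ this is the regret of Tran-Thanh and Yu. Given $\varepsilon\in(0,1]$, let $T_m$ be the least budget at which some $m$-policy has $r(T)\le\varepsilon$ on every instance.

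### 3.1 The Pooled Surprise Algorithm

The algorithm prefers arms whose symbols are rare under the mixture played so far. When only $m<K$ arms may be kept, it also penalises a symbol for being frequent under its own arm.

Arms are chosen by Tsallis-INF, with the following guarantee (Zimmert and Seldin, 2021, Theorem 1). If an adaptive, randomised adversary chooses losses $\ell_s\in[-R,R]^K$, then for an absolute constant $C$,
$$\mathbb E\sum_{s\le N}\ell_s(I_s)\le\min_i\mathbb E\sum_{s\le N}\ell_s(i)+CR\sqrt{KN}.\tag{1}$$

The parameters are $\eta\in(0,1/2)$ and $t\ge1$. There are two modes.

- In the *dense* mode, $m=K$ and $L=\nu=0$.
- In the *sparse* mode, $L=(\log m)/200$ and $\nu=S/(\eta tmL)$. We require $m\ge m_0(\eta)$, where $m_0$ is large enough to ensure $L\ge1$ and $30e^{96L}=30m^{0.48}\le\eta m$.

Lemma 2 below supplies a statistic $Y$ with $|Y|\le R$. Set
$$J=\lceil\eta^{-2}\rceil,\qquad N=\lceil KR^2/\eta\rceil,\qquad\rho=S/(\eta tN).$$

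**Algorithm 1 (Pooled Surprise).**

1. For each arm $i$ and each $j\le J$, pull $i$ a $\mathrm{Poi}(\nu)$ number of times and store the symbol counts in a table $V_{ij}$. Create empty tables $U_1,\dots,U_J$.
2. For $s=1,\dots,N$:
   - Let Tsallis-INF choose $I_s$. For each $j\le J$, pull $I_s$ a $\mathrm{Poi}(\rho)$ number of times and add the counts to $U_j$.
   - Pull $I_s$ once more. Call this pull a *probe*, and call its result $X_s$.
   - Among the probes so far, including this one, let $a$ count those with result $X_s$, let $n$ count those of arm $I_s$, and let $b$ count those with both properties.
   - Set $Z=U_a(X_s)$ if $a\le J$; otherwise simulate $Z\sim\mathrm{Poi}(\rho a)$.
   - Set $Z'=V_{I_sb}(X_s)$ if $b\le J$; otherwise simulate $Z'\sim\mathrm{Poi}(\nu b/n)$.
   - Report the loss $Y_s=Y(Z,Z')$.
3. Let $\bar w$ be the empirical distribution of $I_1,\dots,I_N$. In the dense mode, output $\bar w$. In the sparse mode, output the empirical distribution of $m$ independent draws from $\bar w$.

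The tables use a Poisson number of pulls with mean $\lambda=J(\rho N+K\nu)$. If this number would exceed $2\lambda+N$, we stop and output any arm. By a Chernoff bound this has probability at most $e^{-N}$, so it adds at most $e^{-N}\log S\le\eta$ to the regret. We may therefore analyse the algorithm without this cap.

## 4 Performance Analysis

We need a substitute for the logarithm that can be estimated from small Poisson counts. Let $k(y)=(\sin\sqrt y/\sqrt y)^4$, with $k(0)=1$, and let $h=k(1-k)$. Define
$$\varphi(u,v)=\int_0^1\Big[1-k(\tau u)k(\tau v)+48L\,k(\tau u)h(\tau v)\Big]\frac{d\tau}\tau-c_0,$$
where $c_0=\int_0^1(1-k(y))\,dy/y-\int_1^\infty k(y)\,dy/y$. All lemmas are proved in the appendix.

**Lemma 1 (Sandwich).** For all $u,v,L\ge0$,
$$\log(u+Lv)\le\varphi(u,v)\le\log\big(3+u+30e^{96L}v\big).$$

We can afford a small power of $m$ on the right. This buys a factor $\log m$ on the left, and is the source of the rate $m\log m$.

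**Lemma 2 (Estimation).** Let $\tau_0=\eta^2/S$ and $R=2\log(1/\tau_0)+(2+192L)e^{20t}$. There is a randomised statistic $Y$ with $|Y|\le R$ such that, for independent $Z\sim\mathrm{Poi}(u/t)$ and $Z'\sim\mathrm{Poi}(v/t)$,
$$|\mathbb E\,Y(Z,Z')-\varphi(u,v)|\le\tau_0\big(u+(1+48L)v\big).$$

The next lemma handles symbols that have been probed more than $J$ times.

**Lemma 3 (Adaptive counts).** Let $\xi_s\in\{0,1\}$ be adapted to a filtration $(\mathcal F_s)$. Put $C_s=\sum_{l\le s}\xi_l$ and $\Lambda_s=\sum_{l\le s}\mathbb E[\xi_l\mid\mathcal F_{l-1}]$. Then

(a) $\mathbb E[(\Lambda_s-C_s)\mathbf 1\{C_s<J\}]\le\mathbb EC_s/\sqrt J$;

(b) $\mathbb E\sum_{s\le N}\xi_s\mathbf 1\{C_s>J\}\log_+(\Lambda_s/C_s)\le2\,\mathbb EC_N/\sqrt J$.

**Theorem 4 (Regret bound).** Algorithm 1 has regret $O(\sqrt\eta)$ and uses
$$O_\eta\big(K\log^2S+K(1+L)^2e^{40t}+S/t+K\nu\big)$$
pulls. In the dense mode, the regret bound holds even with $\max_wH(F_w)$ in place of $H^*$.

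Together with the lower bounds of Section 5, this gives our main result.

**Theorem 5 (Main result).** There are absolute constants $c>0$ and $S_0$, and a constant $C_\varepsilon$, such that for $S\ge S_0$, $K\ge2$ and $1\le m\le K$,
$$T_m\ge cK\big(\log^2S+\Psi(S/\kappa)\big).$$
If $m=K$ or $m\le S/\log^4S$, then
$$T_m\le C_\varepsilon K\big(\log^2S+\Psi(S/\kappa)\big).$$
For all other $m$, the upper bound holds with an extra factor $\log\log S$.

**Corollary 6 (Sample complexity).** For fixed $\varepsilon$, large $S$ and $m\le K\le S^{0.99}$,
$$T_m\asymp\frac S{\log S}\max\Big\{1,\frac K{m\log(em)}\Big\}.$$

*Proof of Theorem 4.* The budget is at most $2N+2\lambda$, which has the stated order. For the regret, we bound the incurred loss from below and the loss of a benchmark from above.

**The law of one round.** Let $\Lambda_s(x)=\sum_{l\le s}F_{I_l}(x)$, and let $C_s(x)$ count the probes with result $x$ up to round $s$. The *history* consists of the chosen arms, the probes, the values $Z,Z'$ and the losses. It excludes unread table entries.

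Generate in advance the increment that each table entry would receive, for every round and arm. By Poisson splitting, these variables are independent. Each entry is read at most once, and until then the history does not depend on its variables. Hence, given the earlier history, $I_s=i$ and $X_s=x$, the variables $Z,Z'$ are independent and Poisson with means $\rho\hat\Lambda$ and $\nu\hat p$, where
$$\hat\Lambda=\begin{cases}\Lambda_s(x),&a\le J,\\ a,&a>J,\end{cases}\qquad\hat p=\begin{cases}F_i(x),&b\le J,\\ b/n,&b>J.\end{cases}$$
Put $u=t\rho\hat\Lambda$ and $v=t\nu\hat p$. Both $u$ and $(1+48L)v$ are at most $S/\eta$. By Lemma 2, the conditional mean of $Y_s$ is within $2\eta$ of $\varphi(u,v)$.

An adversary can draw the outcome of the round from this law for every $i$ and retain the outcome of the chosen arm. So (1) applies. Write $y_s(i)$ for the conditional mean loss of arm $i$ given the earlier history.

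**The incurred loss.** Let $\theta=1/m$ in the sparse mode and $\theta=0$ in the dense mode. Then $u+Lv=(S/\eta)(\hat\Lambda/N+\theta\hat p)$. By Lemma 1,
$$\varphi(u,v)\ge\log\frac S\eta+\log\Big(\frac{\Lambda_s(x)}N+\theta F_i(x)\Big)-\log_+\frac{\Lambda_s(x)}{\hat\Lambda}-\log_+\frac{F_i(x)}{\hat p}.$$
Apply Lemma 3(b) to each symbol and to each arm–symbol pair, with $I_s$ included in $\mathcal F_{s-1}$. The two $\log_+$ terms, summed over rounds, have total expectation at most $4\eta N$.

Next, replacing $\Lambda_s(x)$ by $\Lambda_N(x)$ increases the second logarithm by at most $\log(\Lambda_N(x)/\Lambda_s(x))$. Moreover,
$$\sum_sF_{I_s}(x)\log\frac{\Lambda_N(x)}{\Lambda_s(x)}\le\int_0^{\Lambda_N(x)}\log\frac{\Lambda_N(x)}z\,dz=\Lambda_N(x).$$
Since $\Lambda_N=NF_{\bar w}$, we obtain
$$\frac1N\sum_s\mathbb EY_s\ge\log\frac S\eta-1-\mathbb E\,\Phi(\bar w)-6\eta,\tag{2}$$
where
$$\Phi(w)=-\sum_iw_i\sum_xF_i(x)\log\big(F_w(x)+\theta F_i(x)\big).$$

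Given $\bar w$, the output has expected entropy at least $\Phi(\bar w)$. In the dense mode this is an identity. In the sparse mode, let $i_1,\dots,i_m$ be the drawn arms. By symmetry, the expected entropy is
$$-\mathbb E\sum_xF_{i_1}(x)\log\Big(\frac1m\sum_lF_{i_l}(x)\Big),$$
and Jensen's inequality given $i_1$ proves the claim.

**The benchmark's loss.** Whichever arm is chosen, a probe with result $x$ has $\hat\Lambda\le f_s(x)$, where
$$f_s(x)=\sum_{l\le K}F_l(x)+\Lambda_{s-1}(x)\mathbf 1\{C_{s-1}(x)<J\}+\Big(1+\frac1J\Big)C_{s-1}(x)\mathbf 1\{C_{s-1}(x)\ge J\}.$$
By Lemma 3(a),
$$\mathbb E\sum_xf_s(x)\le K+(s-1)(1+2\eta)\le s-1+3\eta N.$$
For a fixed arm, regard $\hat p$ as a function of the result $x$. Then $\sum_x\hat p(x)\le3$, because $b>J$ implies that $b$ is at most twice the previous count of the pair. Lemma 1 gives
$$\varphi(u,v)\le\log\frac S\eta+\log\Big(\frac{3\eta}S+\frac{f_s(x)}N+\eta\hat p(x)\Big).$$
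In the dense mode the term $\eta\hat p$ is absent, so this bound does not depend on the arm.

Let $w^*$ be the point mass on a best arm in the sparse mode, and a maximiser of $H(F_w)$ in the dense mode. Apply Gibbs' inequality, $\sum_xF(x)\log f(x)\le-H(F)+\log\sum_xf(x)$, and then Jensen's inequality:
$$\mathbb E\sum_iw^*_iy_s(i)\le\log\frac S\eta-H(F_{w^*})+\log\Big(\frac{s-1}N+9\eta\Big)+2\eta.\tag{3}$$
The average over $s$ of the last logarithm is at most $\int_0^1\log(z+9\eta)\,dz\le-1+6\sqrt\eta$, using $\log(1+z)\le\sqrt z$. Combining (1)–(3) yields
$$H(F_{w^*})-\mathbb E\,\Phi(\bar w)\le(6+C)\sqrt\eta+8\eta.\qquad\square$$

*Proof of the upper bound in Theorem 5.* Take $\eta$ to be a small multiple of $\varepsilon^2$, and put $y=S/\kappa$. In either mode, $S/t+K\nu=O_\eta(Ky/t)$.

First take $t=1+\log(2+y)/200$. Then $y/t=O(\Psi(y))$ and $e^{40t}=O((2+y)^{1/5})$, which settles $m=K$. If $m_0\le m\le S/\log^4S$, then $y\ge\log^3S$. Hence $(1+L)^2e^{40t}=O(y^{13/15})=O(\Psi(y))$, which settles this case too.

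If $m>S/\log^4S$ and $\min\{m,S\}\ge m_0$, use $t=1$ and sparsity $\min\{m,S\}$. The budget is $O_\eta(K\log^2S+Ky)$. Here $y\le\log^4S$, so $y=O(\Psi(y)\log\log S)$.

If $\min\{m,S\}<m_0$, a $1$-policy with budget $O_\varepsilon(KS/\log S)$ suffices. By Wu and Yang (2016, Theorem 1), $n\gtrsim S/\log S$ samples estimate entropy with mean squared error
$$O\big(S^2/(n\log S)^2+\log^2S/n\big).$$
In round $l\ge1$, estimate each remaining arm from fresh samples with root mean squared error $\varepsilon_l=(\varepsilon/9)(3/4)^l$. Keep the better half, rounded up. The total cost is
$$O\Big(\sum_l\frac{2^{-l}KS}{\varepsilon_l^2\log S}\Big)=O\Big(\frac{KS}{\varepsilon^2\log S}\Big).$$
In each round, the best remaining entropy drops by at most the absolute error on the best arm plus the average absolute error of the survivors. The latter is at most twice the average over all arms in that round. The expected total drop is therefore at most $\sum_l3\varepsilon_l=\varepsilon$. $\square$

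Corollary 6 follows from Theorem 5, since there $S^{0.01}\le S/\kappa\le S$.

## 5 Lower Bounds

We now prove the lower bound in Theorem 5. Since $\Psi$ is increasing, it suffices to prove the bounds $K\log^2S$, $K\Psi(S/(m\log(em)))$ and $K\Psi(S/K)$ separately. Throughout, $S$ is large, and distances between laws are in total variation.

The first lemma gives two random distributions that look alike, although their entropies differ by about $g$. The factor $ge^g$ will become $m\log m$.

**Lemma 7 (Hard pair).** There are absolute constants $c_1>0$ and $y_0\ge10$ with the following property. Let $g\ge2$ and $y=S'/(ge^g)\ge y_0$. Then there are random distributions $A$ and $B$ on $S'$ symbols such that:

- $|\mathrm{supp}\,A|\le S'e^{-g}$ always;
- $\mathbb EH(B)\ge\log S'-40$;
- the unconditional laws of $n_y=\lceil c_1\Psi(y)\rceil\le y$ samples from $A$ and from $B$ are within distance $y^{-2}$.

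**Lemma 8 (Hidden arm).** Let $\mathcal I_0,\dots,\mathcal I_K$ be random instances, and let $T\le Kn/8$ for a positive integer $n$. Suppose that, for each $i$, there is a data set whose laws under $\mathcal I_0$ and $\mathcal I_i$ are within distance $1/8$. Suppose also that one rule, valid under both instances, simulates from these data the first $n$ pulls of arm $i$ and all pulls of the other arms. Then every policy satisfies $K^{-1}\sum_i\mathbb E_iw_i\le3/4$.

Each construction below has *special* arms with a common distribution $Q$, and *ordinary* arms. For some number $H_0$, it has two properties:

- $H(Q)\le H_0$ and $\mathbb EH(Q)\ge H_0-42$;
- every mixture of at most $m$ ordinary arms has entropy at most $H_0-200$.

If $W$ is the recommended weight on special arms, then $H(F_w)\le\log2+H_0-200(1-W)$. So $\mathbb EW\le3/4$ forces an average regret of at least $50-42-\log2>1$. It remains to bound $\mathbb EW$ in each case.

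### 5.1 The Term $K\log^2S$

Let $P$ and $Q$ give mass $1/2$ and $1/2-\beta$ to one symbol, where $\beta=210/\log S$, and spread the rest uniformly over the other symbols. Then
$$H(Q)-H(P)\ge\beta\log(S-1)-\log2\ge200,$$
so we take $H_0=H(Q)$. In $\mathcal I_0$ all arms are $P$, and in $\mathcal I_i$ arm $i$ is changed to $Q$. Since $\mathrm{KL}(Q\|P)\le4\beta^2$, Pinsker's inequality allows $n=\lfloor1/(128\beta^2)\rfloor$ in Lemma 8.

### 5.2 The Cost of Sparsity

Apply Lemma 7 with $S'=S$ and $g=200+\log m$, so that $y\asymp S/(m\log(em))$. If $y<y_0$, Section 5.1 already gives the required bound.

Otherwise, let $\mathcal I_0$ consist of independent copies of $A$. In $\mathcal I_i$, replace arm $i$ by an independent $B$. A mixture of $m$ ordinary arms is supported on at most $Se^{-200}$ symbols, so we take $H_0=\log S$. Lemma 8 applies with $n=n_y$.

### 5.3 The Limit of Pooling

A *block* consists of two disjoint sets of $S'$ symbols, called its sides. A fair coin decides which side carries $B$. The other side carries an independent $A$.

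**The case $K\le S^{3/4}$.** Use one block with $S'=\lfloor S/2\rfloor$, $g=200$ and $H_0=\log S'$. Arm 1 samples the first side, and all other arms sample the second. The arms that sample $B$ are special. If $T\le n_y$, the laws of the observations given the two coin values are within distance $2y^{-2}$. Thus $\mathbb EW\le1/2+y^{-2}$. In this range $n_y\asymp S/\log S\asymp K\Psi(S/K)$.

**The case $K>S^{3/4}$.** By Section 5.1 we may assume $S/K\ge\log^2S$. Use $K$ disjoint independent blocks with $S'=\lfloor S/(2K)\rfloor$ and $g=400$, so that $y\to\infty$ with $S$. Let $P$ be the uniform mixture of all $2K$ sides. Let $Q$ be the uniform mixture of the $K$ sides that carry $B$. With $H_0=\log(2KS')$, we have $H(P)\le H_0-200$ and $\mathbb EH(Q)\ge H_0-41$.

In $\mathcal I_0$ all arms are $P$, and in $\mathcal I_i$ arm $i$ is $Q$. Let $n=n_y\le S^{1/4}$ and $T\le Kn/8$. The data for Lemma 8 are $n$ draws from arm $i$ and one common stream of $T$ draws from $P$.

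Under both instances, the block indices of all draws are independent and uniform. Except with probability $n^2/K+n(e/8)^n$, the $n$ draws of arm $i$ fall in distinct blocks, each of which receives fewer than $n$ draws from the stream. Condition on such indices. The blocks remain independent, and those missed by arm $i$ have the same law under both instances.

Consider a block hit by arm $i$. Given its coin and the sides of its draws, replacing $B$ by an independent copy of $A$ changes the law of its data by at most $y^{-2}$. After this replacement the two instances give the same law, because the sides of the draws are independent fair bits under both. The total distance is therefore at most
$$n^2/K+n(e/8)^n+2ny^{-2}\le1/8.$$
Lemma 8 applies, which completes the proof of Theorem 5. $\square$

## 6 Identifying a Dominant Arm

Mixtures also help when a single arm must be returned. Call arm $i^*$ *dominant* if
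$$\sum_xF_i(x)\log\frac1{F_{i^*}(x)}\le H(F_{i^*})-1\qquad\text{for all }i\ne i^*.$$
In words, the ideal code for arm $i^*$ spends at least one nat less on every other arm than on $i^*$ itself. By Gibbs' inequality, a dominant arm is the best arm, with an entropy gap of at least $1$.

In each round, Batch Elimination pulls the remaining arms equally often and discards a prescribed number of those with the lowest estimates. Ties may be broken by index or at random. We call an estimator *label-invariant* if permuting the alphabet does not change it, as holds for the usual entropy estimators.

**Theorem 9 (Separation).** Let $S$ be large and $2\le K\le S^{0.99}$.

(a) Some policy with budget $O(S/\log S)$ identifies a dominant arm, whenever one exists, with probability at least $0.99$.

(b) If $T\le cKS/\log S$ for a small absolute $c>0$, then Batch Elimination, with any schedule and any label-invariant estimator, errs with probability at least $1/3$ on some instance with a dominant arm.

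*Proof.* (a) Gibbs' inequality gives
$$H(F_w)\le-\sum_xF_w(x)\log F_{i^*}(x)\le H^*-(1-w_{i^*}).$$
Use Corollary 6 with $m=K$ and $\varepsilon=0.01$, and draw the recommended arm from $w$.

(b) Apply Lemma 7 with $S'=\lfloor S/2\rfloor$ and $g=2000$. Draw $B$ on $S'$ symbols, and let $E$ be a disjoint set of $\lfloor S'e^{-1000}\rfloor$ symbols. Give a uniformly random arm the distribution
$$Q=\tfrac12B+\tfrac12\mathrm{Unif}(E).$$
For each other arm, draw an independent copy $A_i$ of $A$ and relabel it so that its support lies in $E$. Form $E_i$ from $E$ by replacing $\mathrm{supp}\,A_i$ with equally many of the most probable symbols of $B$. Set
$$F_i=\tfrac12A_i+\tfrac12\mathrm{Unif}(E_i).$$

By Markov's inequality, $H(B)\ge\log S'-400$ with probability at least $0.9$. We show that $Q$ is then dominant. On this event, $\sum_xB(x)\log_+(S'B(x))\le401$. So the symbols with $S'B(x)>e^{1604}$ carry mass at most $1/4$, as do those with $S'B(x)<1/4$. It follows that at least $S'e^{-1604}/2\ge S'e^{-g}$ symbols have $B(x)\ge1/(4S')$.

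Thus $Q(x)\ge1/(8S')$ on $E_i\setminus E$, a set of $F_i$-mass at most $e^{-1000}$. Therefore
$$-\sum_xF_i(x)\log Q(x)\le\log(2|E|)+1,\qquad H(Q)\ge\log(2|E|)+300,$$
which proves dominance.

A label-invariant estimator sees only the *pattern* of a sample, that is, which of its entries are equal. Given the position of $Q$, the patterns of the $K$ arms are independent. For $n_y$ samples, the pattern law of $Q$ is within $y^{-2}$ of the common pattern law of the other arms.

Every round that starts with more than $K/2$ arms ends with at most $2T/K$ samples per arm. After the last such round, at most $K/2$ arms remain. If $2T/K\le n_y$, the arm $Q$ is among them with probability at most $1/2+y^{-2}$. Hence, with probability at least $0.4-y^{-2}>1/3$, the arm $Q$ is dominant and is eliminated. $\square$

## 7 Conclusions

For entropy, paying separately for every arm is optimal in the worst case when one arm must be recommended. Allowing $m$ arms shrinks the effective alphabet by a factor $\min\{K,m\log(em)\}$, and no policy does better. When a dominant arm exists, the full saving is available without mixing.

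Several questions remain. We have not optimised the constants or the dependence on $\varepsilon$, and the factor $\log\log S$ for $S/\log^4S<m<K$ is unresolved. Our guarantees concern expected regret. For $m=1$ and $m=K$, the shortfall from the best permitted recommendation is nonnegative, so Markov's inequality also gives PAC bounds. For intermediate $m$, we do not know whether the same budget suffices with high probability.

## A Appendix: Proofs

*Proof of Lemma 1.* We use the elementary bounds
$$1-y\le k(y)\le\min\Big\{\frac3{3+y},\frac1{y^2}\Big\},\qquad k\ge\tfrac12\text{ on }[0,1].$$
The bound $3/(3+y)$ follows from $\sin x/x\le e^{-x^2/6}$ when $y\le2$, and from $k\le y^{-2}$ otherwise. Consequently $|c_0|\le1$, $h(y)\ge y/8$ on $[0,1]$, and $\int_0^\infty h(y)\,dy/y\le3/2$.

Let $\ell(u)=\varphi(u,0)$, which is at least $-1$. For $u>0$ we have $\ell(u)=\log u+\int_u^\infty k(y)\,dy/y$, so
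$$\log u\le\ell(u)\le\log(u+3).$$
Write $\varphi=\ell(u)+\psi_1+48L\psi_2$, where
$$\psi_1=\int_0^1k(\tau u)(1-k(\tau v))\frac{d\tau}\tau,\qquad\psi_2=\int_0^1k(\tau u)h(\tau v)\frac{d\tau}\tau.$$
Put $z=v/\max\{1,u\}$ and $\bar z=\min\{1,z\}$. Substituting $s=\tau\max\{1,u\}$ gives
$$\psi_1\le\int_0^\infty\min\{1,s^{-2}\}\min\{1,sz\}\frac{ds}s\le\log_+z+2\bar z.$$
Also $\psi_2\le\min\{\psi_1,3/2\}\le2\bar z$. Restricting the integral to $\tau\le1/\max\{1,u,v\}$ gives $\psi_2\ge\bar z/16$.

For the upper bound, put $\beta=2+96L$. We have $\log_+z+\beta\bar z\le\log(1+e^\beta z)$, by convexity of $e^{\beta z}$ when $z\le1$ and directly when $z>1$. Hence
$$\varphi\le\log\big((u+3)(1+e^\beta z)\big)\le\log(u+3+4e^\beta v),$$
and $4e^2<30$.

For the lower bound, put $\mu=\max\{u,v,1/e\}$. Since $0\le k\le1$, we have $\ell(u)+\psi_1\ge\max\{\ell(u),\ell(v)\}\ge\log\mu$. Finally,
$$\log(u+Lv)\le\log\mu+Lv/\mu\le\log\mu+eL\bar z\le\log\mu+48L\psi_2.\qquad\square$$

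*Proof of Lemma 2.* Given $Z$, draw $\Gamma$ from the Gamma distribution with shape $Z+1/2$ and scale $1$. By the Poisson-mixture representation of the noncentral chi-square law, $\Gamma$ is distributed as $(\sqrt{u/t}+\xi/\sqrt2)^2$, with $\xi$ standard normal. Thus
$$\mathbb E\cos(\omega\sqrt\Gamma)=e^{-\omega^2/4}\cos(\omega\sqrt{u/t}).$$
For $j=1,2$, we have $k(y)^j=\mathbb E\cos(W_j\sqrt y)$, where $W_j$ is a sum of $4j$ independent uniform variables on $[-1,1]$. Therefore
$$\hat k_j(\tau)=\mathbb E_{W_j}\Big[e^{\tau tW_j^2/4}\cos\big(W_j\sqrt{\tau t\Gamma}\big)\Big]$$
has mean $k(\tau u)^j$. It also satisfies
$$|\hat k_1(\tau)|\le e^{4\tau t},\qquad|\hat k_j(\tau)-k(\tau t\Gamma)^j|\le e^{16\tau t}-1\le\tau e^{16t}.$$
Construct $\hat k_j'$ independently from $Z'$, and set
$$Y=\int_{\tau_0}^1\Big[1-\hat k_1\hat k_1'+48L\,\hat k_1(\hat k_1'-\hat k_2')\Big]\frac{d\tau}\tau-c_0.$$
Its mean is $\varphi(u,v)$ with the range $\tau<\tau_0$ omitted from the integral. On that range, the bracket in the definition of $\varphi$ lies between $0$ and $\tau(u+(1+48L)v)$. This gives the bias bound.

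For the bound on $|Y|$, the first two terms of the bracket contribute at most $2\log(1/\tau_0)+e^{8t}$. The third contributes at most $48Le^{4t}(3/2+2e^{16t})$. Together with $|c_0|\le1$, these give $|Y|\le R$. $\square$

*Proof of Lemma 3.* The process $M_s=\Lambda_s-C_s$ is a martingale. Let $\sigma_j$ be the first time that $C$ reaches $j$. The conditional variance of each $\xi_l$ is at most its conditional mean, so $\mathbb EM_{s\wedge\sigma_j}^2\le\mathbb EC_s$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E\big[|M_{s\wedge\sigma_j}|\mathbf 1\{C_s\ge j\}\big]\le\mathbb EC_s/\sqrt j.$$
Optional stopping gives $\mathbb E[M_s\mathbf 1\{C_s<J\}]=-\mathbb E[M_{s\wedge\sigma_J}\mathbf 1\{C_s\ge J\}]$, which proves (a). For (b), use $\log_+(\Lambda_{\sigma_j}/j)\le|M_{\sigma_j}|/j$ and $\sum_{j>J}j^{-3/2}\le2/\sqrt J$. $\square$

*Proof of Lemma 7.* Put $a=1/g$, $b=e^{-g}/g$, $D=\lceil3\log y\rceil$ and $n=y/(32D)$. Note that $y=bS'$.

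**Matching moments.** On the nodes $0,a,1^2,2^2,\dots,D^2$, define the signed measure
$$\sigma(x)=\prod_{x'\ne0}(-x')\Big/\prod_{x'\ne x}(x-x').$$
Integration against $\sigma$ is $\pm a(D!)^2$ times the divided difference at these nodes. In particular $\sigma$ has total mass zero. Moreover $\sigma(0)=1$, $\sigma(a)<0$, and for $1\le l\le D$,
$$|\sigma(l^2)|=\frac{2a}{l^2-a}\cdot\frac{(D!)^2}{(D-l)!\,(D+l)!}\le\frac{4a}{l^2}.$$
Normalise the negative and positive parts of $\sigma$ to probability measures $\mu_A$ and $\mu_B$. Their common normalising constant is at least $1$, and $\mu_A(0)=\mu_B(a)=0$.

Let $p(x)=4(x+b)/y$, and let $\pi_j(x)$ be the probability that a $\mathrm{Poi}(np(x))$ variable equals $j$. For any signs $s_j$, the derivative of order $D+1$ of $\sum_js_j\pi_j$ is at most $(4D)^{-(D+1)}$ in absolute value on $x\ge0$. Indeed, each differentiation takes a first difference of the coefficients and multiplies by $1/(8D)$. The mean value theorem for divided differences now gives
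$$\sum_{j\ge0}\Big|\int\pi_j\,d(\mu_A-\mu_B)\Big|\le\frac{a(D!)^2}{(D+1)!\,(4D)^{D+1}}\le4^{-D}.\tag{4}$$

**The distributions.** For $\mu\in\{\mu_A,\mu_B\}$, independently create $\mathrm{Poi}(\mu(x)/p(x))$ atoms of size $p(x)$ at each node $x$. Their total size $M$ has mean $1$ and variance
$$\int p\,d\mu\le\frac4y(a+b+4aD)\le\frac1n.$$
Since the atom sizes are positive, $\mathbb Ee^{-s(M-1)}\le e^{s^2/(2n)}$ for $s\ge0$. Hence $\mathbb P(M<1/2)\le e^{-n/8}$.

The expected number of atoms is at most $S'e^{-g}/4$ for $\mu_A$, and at most $S'/4$ for $\mu_B$. Call the outcome *good* if $M\ge1/2$ and the number of atoms is at most four times the respective bound. By a Chernoff bound, the outcome fails to be good with probability at most $e^{-n/8}+e^{-y}$.

On a good outcome, divide the sizes by $M$ and give the atoms distinct uniformly random labels. This defines $A$ or $B$. Otherwise, let $A$ be a point mass and let $B$ be uniform. The support bound for $A$ is immediate.

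**Entropy.** On a good outcome, an atom of $B$ at node $x$ has probability at most $2p(x)=8(1+x/b)/S'$. Therefore
$$\mathbb E[\log S'-H(B)]\le2\int\log\big(8(1+x/b)\big)\,d\mu_B\le2\log8+8a\sum_{l\ge1}\frac{\log(2l^2/b)}{l^2}\le40.$$
The last step uses $a\le1/2$, $a\log(1/b)\le1+1/e$ and $\sum_ll^{-2}\log(2l^2)<3.1$.

**Indistinguishability.** Give each atom of size $p$ an independent $\mathrm{Poi}(np)$ count. For $j\ge1$, let $\phi_j$ be the number of atoms with count $j$. By Poisson splitting, the $\phi_j$ are independent and Poisson with means $(n/j)\int\pi_{j-1}\,d\mu$. The distance between two Poisson laws is at most the difference of their means. By (4), the two laws of $(\phi_j)_j$ are therefore within $n4^{-D}\le y^{-3}$.

On a good outcome, listing the counted symbols in random order gives $\mathrm{Poi}(nM)$ independent samples from $A$ or $B$. This list can be generated from $(\phi_j)_j$ by the same rule in both cases: assign distinct random labels and shuffle. It has fewer than $n/4$ entries with probability at most $e^{-n/16}$. So the laws of $\lfloor n/4\rfloor$ samples are within
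$$y^{-3}+2\big(e^{-y}+e^{-n/8}+e^{-n/16}\big)\le y^{-2}$$
once $y_0$ is large. We may take $c_1=1/500$. $\square$

*Proof of Lemma 8.* Let $N_i$ be the number of pulls of arm $i$. Let $f_i=w_i$ if $N_i\le n$, and $f_i=1$ otherwise. Then $f_i\in[0,1]$ is determined by the data set and the policy's randomisation. Hence
$$\mathbb E_iw_i\le\mathbb E_if_i\le\mathbb E_0w_i+\mathbb P_0(N_i>n)+\tfrac18.$$
Averaging over $i$ gives at most $1/K+T/(Kn)+1/8\le3/4$. $\square$
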